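\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\Proof}{\noindent{\bf Proof.}\ }
\newcommand{\qed}{~~\rule{1mm}{2mm}\par\medskip}
\newcommand{\dd}{\,{\rm d}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Arg}{Arg}
\newcommand{\dett}{{\det}_2}

\title{Approximate controllability for equations with memory of variable fractional order: rough media of contrast less than two, smooth planar media of any contrast}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider heat equations with memory whose fractional order in time changes from point to point in a bounded $C^2$ region. We prove approximate controllability, in any time and from any open part of the region or of its boundary, in two situations. In the first, the flux has no memory, the time derivative is a nondegenerate positive mixture of Caputo derivatives which depends measurably on the point, and the ratio of the largest order to the smallest is less than $2$. In the second, the order and the density are of class $C^2$. Lower order memory terms are then allowed, also in the flux, provided that their Laplace transforms are $C^2$ in space and extend analytically to a wide sector. Here the ratio is arbitrary in dimension one or two, and less than $5/2$ in higher dimension. Uniqueness for an inverse source problem follows in both situations.
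\end{abstract}

\section{Introduction}

Let $\Omega\subset\mathbb R^d$ be a bounded connected open set with $C^2$ boundary. We are concerned with the system
\begin{equation}\label{model}
K(x,\cdot)*w'=\dv\big(\nabla w+N(x,\cdot)*\nabla w\big)+F,\qquad w(0)=w_0\in L^2(\Omega),
\end{equation}
where $*$ is convolution in time. The main example is $N=0$ and $K=\rho(x)t^{-\alpha(x)}/\Gamma(1-\alpha(x))$, to be read as $\rho(x)\delta(t)$ where $\alpha(x)=1$. This is the diffusion equation with a Caputo derivative of \emph{variable order},
\begin{equation}\label{vo}
\rho(x)D_t^{\alpha(x)}w=\Delta w+F .
\end{equation}

We fix a nonempty open set $\Omega_a\subseteq\Omega$ and a nonempty relatively open set $\Gamma_a\subseteq\partial\Omega$. We impose $w=f$ on $\Gamma_a$ and $w=0$ on the rest of the boundary. The symbol $\mathcal D$ denotes smooth functions with compact support.

\begin{Definition}
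{\rm The set $\mathcal R_d(w_0;T)$ consists of the values $w(T)$ obtained with $f=0$ and $F\in\mathcal D(\Omega_a\times(0,T))$. The set $\mathcal R_b(w_0;T)$ consists of those obtained with $F=0$ and $f\in\mathcal D(\Gamma_a\times(0,T))$. The system \emph{inherits approximate controllability} if both sets are dense in $L^2(\Omega)$ for every choice of $w_0$, $T>0$, $\Omega_a$ and $\Gamma_a$.}
\end{Definition}

The heat equation has this property. Pandolfi~\cite{P} proved that it passes to a large class of systems~(\ref{model}) whose kernels do not depend on $x$. For such kernels the Laplace transform of the solution is expressed through the resolvent of the Laplacian, and the problem reduces to one about eigenfunctions. This reduction is lost in a heterogeneous material, because the memory does not commute with the Laplacian. \emph{We ask whether approximate controllability is still inherited when even the order of the memory depends on the point.}

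We consider \emph{rough} media, Assumption~(R), and \emph{smooth} media, Assumption~(S). Both are stated in Section~\ref{sec:ass}. The orders lie in an interval $[a_0,a_1]\subset(0,1]$, and we call $a_1/a_0$ the \emph{contrast}.

\begin{Theorem}\label{thmR}
Let Assumption~{\rm(R)} hold and let $a_1<2a_0$. Then system~(\ref{model}) inherits approximate controllability. In particular this is true for~(\ref{vo}), in every dimension, if $\alpha$ and $\rho$ are measurable, $\rho$ lies between two positive constants, $\sup\alpha\le1$ and $\sup\alpha<2\inf\alpha$.
\end{Theorem}

\begin{Theorem}\label{thmS}
Let Assumption~{\rm(S)} hold. Then system~(\ref{model}) inherits approximate controllability in each of the following cases:
\begin{enumerate}
\item $d\le2$, with no restriction on the contrast;
\item $d$ is arbitrary and $a_1<\frac52a_0$.
\end{enumerate}
In particular, for $d\le2$ this is true for~(\ref{vo}) whenever $\alpha,\rho\in C^2(\overline\Omega)$ are strictly positive and $\alpha\le1$.
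\end{Theorem}

\begin{Corollary}\label{cor}
Let $f=0$ and suppose that $w=0$ on $\Omega_a\times(0,T)$.
\begin{enumerate}
\item Under the hypotheses of either theorem, let $w_0=0$ and $F=h(t)\xi(x)$, with $0\ne h\in L^1(0,T)$ and $\xi\in L^2(\Omega)$. Then $\xi=0$.
\item Under the hypotheses of Theorem~\ref{thmR}, let $F=0$ and $w_0\in H^1_0(\Omega)$. Then $w_0=0$.
\end{enumerate}
\end{Corollary}

No relation is required between the active region and the set where the order varies. We do not know whether the bound $2$ for rough media, or the bound $5/2$ for $d\ge3$, can be removed.

Section~\ref{sec:freq} reduces these statements to a uniqueness theorem in the frequency domain. That theorem is proved in Section~\ref{sec:rough} for rough media and in Section~\ref{sec:smooth} for smooth media. The appendices contain the classical facts we use and the proofs of two weighted inequalities.

\subsection{Assumptions and solutions}\label{sec:ass}

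Functions are complex valued, and $\|\cdot\|$ is the $L^2$ norm. The positive constants $c$, $C$ may change from line to line. We write the Laplace variable as $\lambda=e^s$, with $s=\sigma+i\theta$, and we put
\[
q=\lambda\hat K,\qquad J=1+\hat N,\qquad P(s)u=qu-\dv(J\nabla u).
\]
The operator $P(s)$ acts from $H^1_0(\Omega)$ to $H^{-1}(\Omega)$.

\medskip\noindent{\bf Assumption (R).} We have $N=0$ and
\[
q(x,s)=\int_{[a_0,a_1]}e^{as}\,\mu_x({\rm d}a).
\]
The $\mu_x$ are positive measures which depend measurably on $x$. Their total masses lie between two positive constants.

\medskip\noindent{\bf Assumption (S).} There are strictly positive $\alpha,\rho\in C^2(\overline\Omega)$, with $a_0=\min\alpha$ and $a_1=\max\alpha$, such that
\[
q(x,s)=\rho(x)e^{\alpha(x)s}\big(1+m(x,s)\big).
\]
For some $\sigma_0$, some $\gamma>0$ and some $\Theta>3\pi/a_0$, the functions $m$ and $\hat N$ extend holomorphically, with values in $C^2(\overline\Omega)$, to
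\[
\Sigma=\{s:\ \sigma>\sigma_0,\ |\theta|<\Theta\},
\]
and their $C^2$ norms are at most $Ce^{-\gamma\sigma}$ there.

\medskip
We take $\sigma_0$ so large that $|m|,|\hat N|\le1/2$ on $\Sigma$. Under~(R) we put $\Sigma=\mathbb C$.

Under~(S) we shall also use truncated orders. For $0\le b<\beta\le\infty$ let
\[
\alpha_{b,\beta}=\min\{\max\{\alpha,b\},\beta\},
\]
and let $P_{b,\beta}$ be obtained from $P$ by replacing $e^{\alpha s}$ with $e^{\alpha_{b,\beta}s}$. A compact interval $I\subset(-\Theta,\Theta)$ is \emph{regular} for $P_{b,\beta}$ on a set $E$ if there is an integer $j$ such that
\[
|\theta\alpha_{b,\beta}(x)-2\pi j|<\pi\qquad\mbox{for all }\theta\in I,\ x\in\overline E .
\]

\begin{Lemma}\label{energy}
Assume {\rm(S)}. Let $I$ be regular for $P_{b,\beta}$ on an open set $E\subseteq\Omega$, and put $p=e^{\sigma\alpha_{b,\beta}/2}$. The following holds for $\theta\in I$ and large $\sigma$.
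\begin{enumerate}
\item Let $u\in H^1_0(\Omega)$ vanish outside $E$ and let $P_{b,\beta}u=f_0+\dv f_1$. If $\Psi$ is real and Lipschitz, with $|\nabla\Psi|\le cp$ on $E$, then
\begin{equation}\label{agmon}
\|e^\Psi\nabla u\|+\|e^\Psi pu\|\le C\big(\|e^\Psi f_0/p\|+\|e^\Psi f_1\|\big).
\end{equation}
If $E=\Omega$, then $P_{b,\beta}$ is invertible.
\item Let $E=\{\eta>0\}$ with $\eta$ Lipschitz, let $\alpha_{b,\beta}\ge a$ on $E$, and fix $\epsilon>0$. Every $u\in H^2\cap H^1_0(\Omega)$ satisfies
\begin{equation}\label{screen}
\|u\|_{H^1(\{\eta>2\epsilon\})}\le C\|P_{b,\beta}u\|_{L^2(E)}+C\exp(-ce^{a\sigma/2})\|u\|_{H^1(E)} .
\end{equation}
\end{enumerate}
\end{Lemma}

The proof is in Appendix~\ref{app:proofs}. Under either assumption, $P(s)$ is invertible for $|\theta|\le3\pi/(4a_1)$ and large $\sigma$. There $v=P(s)^{-1}\xi$, with $\xi\in L^2(\Omega)$, satisfies
\begin{equation}\label{basic}
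\|v\|_{H^1}\le Ce^{-a_0\sigma/2}\|\xi\|,\qquad
\|\partial_\nu v\|_{L^2(\partial\Omega)}\le Ce^{-c\sigma}\|\xi\| .
\end{equation}
In case~(R) the second bound uses $a_1<2a_0$.

Indeed, under~(R) the numbers $1$ and $e^{ia\theta}$, $a\in[a_0,a_1]$, lie in a sector of opening $3\pi/4$. Hence $P(s)$ is coercive after a rotation, and
\[
\|\nabla v\|+\big\|q(\cdot,\sigma)^{1/2}v\big\|\le Ce^{-a_0\sigma/2}\|\xi\| .
\]
The equation then gives $\|v\|_{H^2}\le Ce^{(a_1-a_0)\sigma/2}\|\xi\|$. Under~(S), inequality~(\ref{agmon}) with $\Psi=0$ gives the first bound. With $e^\Psi=p$ it gives $\|qv\|\le C\|\xi\|$, and so $\|v\|_{H^2}\le C\|\xi\|$. In both cases the second bound follows from $\|\partial_\nu v\|^2\le C\|v\|_{H^1}\|v\|_{H^2}$.

Let $G$ be the boundary of $\{|\lambda|>R,\ |\arg\lambda|<3\pi/4\}$, with $R$ large, and put
\[
\mathcal E(t)=\frac1{2\pi i}\int_Ge^{\lambda t}P^{-1}\dd\lambda .
\]
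As in~\cite{P}, solutions are defined through the Laplace transform. The contribution of $F$ is $\mathcal E*F$. That of $w_0$ is the same contour integral with $P^{-1}\hat Kw_0$ in place of $P^{-1}$. That of a smooth $f$ is the inverse transform of the solution of $P\hat w=0$ with boundary value $\hat f$.

We use the following standard fact. A holomorphic function which is $O(|\lambda|^{-c})$ on and to the right of $G$ is the Laplace transform of its contour integral, and this integral is locally integrable on $[0,\infty)$ and analytic for $t>0$.

\subsubsection{Examples}

Assumption~(R) covers measurable variable orders, sums of fractional derivatives with nonnegative measurable coefficients, and distributed orders which depend on $x$. The interfaces between different materials need no regularity.

Assumption~(S) covers the three fractional examples of~\cite{P}, now with all the exponents and coefficients in $C^2(\overline\Omega)$. It also covers tempered kernels $e^{-c(x)t}t^{-\alpha(x)}$, additional derivatives of strictly lower order, and additional terms $n(x)e^{-c(x)t}$ in either kernel. In these examples $\Theta$ is arbitrary. The general class in~\cite{P} requires only $\Theta>\pi/2$, so it is not contained in ours.

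\subsection{Comments on earlier work}

For kernels independent of $x$, approximate controllability is proved in~\cite{BI,HP} for the Coleman--Gurtin equation and in~\cite{FY} for a constant fractional order. The paper~\cite{P} treats the two kernels together. Related uniqueness results for constant orders are in~\cite{JLLY,LN}. For space dependent memory, Souza and Vanlaere~\cite{SV} recently proved lack of null controllability under conditions on the kernel.

Equation~(\ref{vo}) with measurable order was studied in~\cite{KSY}. The closest result to ours that we know is due to Kian, Liu and Yamamoto~\cite[Theorem~2.3]{KLY}. They prove uniqueness of the source for a piecewise constant order of contrast less than $2$. The source must vanish on a connected neighbourhood of all the interfaces, and this neighbourhood must meet the observation region. Corollary~\ref{cor} removes these geometric conditions and allows any measurable order of the same contrast. On the other hand, \cite{KLY} also treats general elliptic operators and delayed observations, which we do not consider.

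Several of our tools come from operator theory. Removing poles by unique continuation is the idea of Fattorini's test~\cite{F}. Combining the absence of poles with the Phragm\'en--Lindel\"of principle and determinant bounds goes back to Carleman and Keldysh, see~\cite{DS,GK}. A Phragm\'en--Lindel\"of argument for one dimensional diffusion of constant order is in~\cite{LLY}. Lemma~\ref{energy} is an estimate of Agmon type, and the second part of Lemma~\ref{carl} adapts a device used for hyponormal operators~\cite{Pu}.

\section{Reduction to the frequency domain}\label{sec:freq}

Our results rest on the following theorem, whose proof does not use $a_1\le1$.

\begin{Theorem}\label{ucp}
Assume the hypotheses of Theorem~\ref{thmR} and let $\xi\in H^{-1}(\Omega)$, or assume those of Theorem~\ref{thmS} and let $\xi\in L^2(\Omega)$. If $v(s)=P(s)^{-1}\xi$ vanishes on a nonempty open set $\omega\subseteq\Omega$ for all large real $s$, then $\xi=0$.
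\end{Theorem}

\emph{We first deduce Theorems~\ref{thmR} and~\ref{thmS}.} We may take $w_0=0$. Let $\xi\in L^2(\Omega)$ satisfy $\int_\Omega w(T)\xi=0$ for all the controls of one of the two kinds. Green's formula gives
\[
\int_\Omega\hat w\,\xi=\int_{\Omega_a}\hat Fv-\int_{\Gamma_a}\hat fJ\partial_\nu v .
\]
We invert at time $T$. The controls vanish near $T$, so the path can be moved to $G$. In the distributed case we obtain
\[
\int_0^T\!\!\int_{\Omega_a}F(t)\,\mathcal E(T-t)\xi\dd x\dd t=0\qquad\mbox{for every }F .
\]
Thus $\mathcal E(t)\xi=0$ on $\Omega_a$ for $0<t<T$, and by analyticity for all $t>0$. Hence $v=0$ on $\Omega_a$, and Theorem~\ref{ucp} gives $\xi=0$.

In the boundary case the same argument and~(\ref{basic}) give $\partial_\nu v=0$ on $\Gamma_a$. We enlarge $\Omega$ to a $C^2$ region $\Omega'$ by pushing a small part of $\Gamma_a$ outward. Under~(R) we take $\mu_x=\delta_{a_1}$ on the added set. Under~(S) we extend $\alpha,\rho,m,\hat N$ by a bounded linear $C^2$ extension operator; the strict inequalities in the hypotheses persist if the added set is small. The extension of $v$ by zero lies in $H^2\cap H^1_0(\Omega')$ and solves $Pv=\xi$, with $\xi$ extended by zero. Theorem~\ref{ucp} in $\Omega'$ gives $\xi=0$.

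\emph{Next we deduce Corollary~\ref{cor}.} In the first statement $w=h*\mathcal E\xi$. By Titchmarsh's convolution theorem $\mathcal E(t)\xi=0$ on $\Omega_a$ for small $t$, and we conclude as above. In the second statement $\hat w=(w_0-v)/\lambda$ with $\xi=-\Delta w_0$. By coercivity $\|v\|\le Ce^{-a_0\sigma/2}\|\xi\|_{H^{-1}}$. Analyticity gives $w_0=v$ on $\Omega_a$, and both vanish there because $v\to0$. Hence $\Delta w_0=0$ and $w_0=0$.

\medskip
From now on $\xi$ and $v$ are as in Theorem~\ref{ucp}.

\begin{Lemma}\label{poles}
The function $v$ extends holomorphically to $\Sigma$ with values in $H^1_0(\Omega)$, and in $H^2(\Omega)$ if $\xi\in L^2(\Omega)$. The extension solves $Pv=\xi$ and vanishes on $\omega$.
\end{Lemma}

\Proof The operators $P(s)$ form a holomorphic Fredholm family which is invertible at some point. So $v$ is meromorphic, and it vanishes on $\omega$ by analytic continuation. At a pole $s_0$, the leading Laurent coefficient would be a nonzero solution of $P(s_0)u=0$ vanishing on $\omega$. This contradicts elliptic unique continuation.\qed

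\section{Rough media}\label{sec:rough}

We prove Theorem~\ref{ucp} under~(R). The idea is to compare the sign of the dissipation on two horizontal lines. Since $a_1<2a_0$ we can choose
\[
\theta_1=\frac{\pi}{2a_1},\qquad \frac\pi{a_0}<\theta_2<\frac{2\pi}{a_1}.
\]
Let $g(s)=\int_\Omega v(s)\bar\xi$, understood as a duality. This function is entire by Lemma~\ref{poles}. The equation gives $\overline{g}=\int q|v|^2+\|\nabla v\|^2$, so that
\begin{equation}\label{sign}
\im g(s)=-\int_\Omega|v(x,s)|^2\int e^{a\sigma}\sin(a\theta)\,\mu_x({\rm d}a)\dd x .
\end{equation}

\emph{We claim that $g$ is bounded in the strip $0\le\theta\le\theta_2$.} For $0\le\theta\le\theta_1$ we have $\re q\ge0$, and so $\|\nabla v\|\le C\|\xi\|_{H^{-1}}$ for every $\sigma\in\mathbb R$. For $\theta=\theta_2$ the numbers $a\theta$ lie in a compact subset of $(\pi,2\pi)$. Thus $1$ and all the $e^{ia\theta}$ lie in a sector of opening less than $\pi$, and the same bound holds.

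For arbitrary $s$, the function $u=v(s)-v(0)$ belongs to $H^2\cap H^1_0$, vanishes on $\omega$ and solves
\[
(q(s)-\Delta)u=(q(0)-q(s))v(0).
\]
We apply the Carleman estimate~(\ref{classical}) with $\tau=C(1+\|q(s)\|_\infty^{2/3})$, which absorbs the potential. This gives
\[
|g(s)|\le C\exp\big(Ce^{2a_1\sigma/3}\big).
\]
Since $\theta_2-\theta_1<3\pi/(2a_1)$, the Phragm\'en--Lindel\"of principle applies in the strip $\theta_1\le\theta\le\theta_2$. The claim follows.

Now $\im g$ is a bounded harmonic function for $0\le\theta\le\theta_2$. By~(\ref{sign}) it is zero for $\theta=0$ and nonnegative for $\theta=\theta_2$. Therefore it is nonnegative for $\theta=\theta_1$. On that line $\sin(a\theta_1)>0$ for every $a\in[a_0,a_1]$, so~(\ref{sign}) forces $v=0$. Hence $\xi=0$.\qed

\section{Smooth media}\label{sec:smooth}

When the contrast exceeds $2$ there is no line on which the dissipation has the opposite sign at every point. We argue locally instead.

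Let $\mathcal O\supseteq\omega$ be the largest open subset of $\Omega$ on which all the functions $v(s)$ vanish. Then $\xi=0$ on $\mathcal O$, and it suffices to prove $\mathcal O=\Omega$. Suppose not. There is a ball $\omega_1=\{|x-x_1|<r_1\}\subseteq\mathcal O$ whose boundary contains a point $x_0\in\Omega\setminus\mathcal O$. Put
\[
\alpha_*=\alpha(x_0),\qquad\psi(x)=r_1^2-|x-x_1|^2-|x-x_0|^2 .
\]
Then $\psi(x_0)=0$, $\nabla\psi(x_0)\ne0$, and $\psi\le-|x-x_0|^2$ outside $\omega_1$.

The letters $B,B_1,\dots$ denote balls centred at $x_0$ with closure in $\Omega$. They are so small that $\nabla\psi\ne0$ and $|\alpha-\alpha_*|\le\alpha_*/200$ on their closures. A \emph{cutoff} for $B$ is a function $\chi\in\mathcal D(B)$ equal to $1$ near $x_0$. With $V=q/J$ and $L=J^{-1}P=V-\Delta-J^{-1}\nabla J\cdot\nabla$ we have
\begin{equation}\label{cut}
L(s)(\chi v)=\chi\xi/J+e(s),\qquad\|e(s)\|\le C\|v(s)\|_{H^1(B)} .
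\end{equation}
The commutator $e(s)=[L,\chi]v$ is supported in $\{\psi\le-\delta\}$, for some $\delta>0$ which depends on $\chi$.

There are three steps:
\begin{enumerate}
\item near $x_0$, the growth of $v$ is governed by the local order and not by $a_1$;
\item near $x_0$, $v$ is bounded in a half strip $|\theta|\le\theta_2$ with $\theta_2\alpha_*>\pi$;
\item this boundedness implies $\xi=0$ near $x_0$.
\end{enumerate}
After the third step, $v(s)$ solves a homogeneous elliptic equation in a ball about $x_0$ and vanishes on an open part of it. So $x_0\in\mathcal O$, a contradiction. The dimension and the contrast enter only in the second step.

\subsection{The local growth}

\begin{Lemma}\label{growth}
Let $a=\max_{\overline B}\alpha$. There is a ball $B_1\subset B$ such that
\[
\|v(s)\|_{H^1(B_1)}\le\exp\big(Ce^{2a\sigma/3}\big)\qquad\mbox{for $|\theta|\le3\pi/a_0$ and large $\sigma$.}
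\]
\end{Lemma}

\Proof Let $\varphi=e^{\kappa\psi}-1$ be the weight in the local form of~(\ref{classical}), and write $\|u\|_\tau=\|e^{\tau\varphi}u\|$. Let $X\subset H^2_0(B)$ and $Y\subset L^2(B)$ be the subspaces of the functions which vanish on $\{\psi>0\}$. On $Y$ the norm $\|\cdot\|_\tau$ decreases with $\tau$. We have $\chi v\in X$ and $\chi\xi/J,\ e\in Y$.

The map $-\Delta:X\to Y$ is injective with closed range. Let $\mathcal G_\tau$ be the orthogonal projection on this range, in the norm $\|\cdot\|_\tau$, followed by the inverse of $-\Delta$. Write $L(s)=-\Delta+M(s)$, and let $s$ vary in the rectangle $|\sigma-n|<2$, $|\theta|<\Theta$, with $n$ large. By~(\ref{classical}), the norm of $M(s)\mathcal G_\tau$ is at most $1/2$ when $\tau\ge\tau_n=Ce^{2an/3}$. Thus
\[
\mathcal G_\tau(s)=\mathcal G_\tau\big(1+M(s)\mathcal G_\tau\big)^{-1}
\]
is a holomorphic left inverse of $L(s)$ on $X$, and $L(s)\mathcal G_\tau(s)$ has norm at most $3$. Put
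\[
u_\tau=\mathcal G_\tau(s)(\chi\xi/J),\qquad r_\tau=\chi\xi/J-Lu_\tau=-\big(1-L\mathcal G_\tau(s)\big)e .
\]
The last equality comes from~(\ref{cut}).

On the whole rectangle $\|u_\tau\|_\tau+\|\nabla u_\tau\|_\tau+\|r_\tau\|_\tau\le C$. For $|\theta|\le\pi/(2a_1)$, the bound~(\ref{basic}) and the support of $e$ give $\|r_\tau\|_\tau\le Ce^{-c\tau}$. By the propagation inequality~(\ref{prop}),
\[
\|r_\tau\|_\tau\le Ce^{-c_1\tau}\qquad\mbox{for }|\sigma-n|\le1,\ |\theta|\le3\pi/a_0,\ \tau\ge\tau_n ,
\]
with constants independent of $n$ and $\tau$. We decrease $c_1$ so that $\varphi\le-c_1$ on the support of $e$. Then we choose $B_1$ so that $\chi=1$ and $\varphi\ge-c_1/4$ on it.

We have $L(u_{2\tau}-u_\tau)=r_\tau-r_{2\tau}$. Inequality~(\ref{classical}) with parameter $2\tau$ gives
\[
\|u_{2\tau}-u_\tau\|_{H^1(B_1)}\le Ce^{-c_1\tau/2}.
\]
For each fixed $s$, the function $\chi v-u_\tau=\mathcal G_\tau(s)e$ tends to zero in $H^1(B_1)$ as $\tau\to\infty$. Summing over $\tau=2^j\tau_n$ we obtain
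\[
\|v\|_{H^1(B_1)}\le\|u_{\tau_n}\|_{H^1(B_1)}+C\le Ce^{c_1\tau_n/4},
\]
as required.\qed

Since $a\le1.005\alpha_*$, we have in particular
\begin{equation}\label{g67}
\|v(s)\|_{H^1(B_1)}\le\exp\big(Ce^{0.67\alpha_*\sigma}\big).
\end{equation}

\subsection{Boundedness beyond the critical angle}

\begin{Lemma}\label{bounded}
There are a ball $B$ and a number $\theta_2\in(\pi/\alpha_*,3\pi/a_0)$ such that
\[
\|v(s)\|_{H^1(B)}\le Ce^{-c\sigma}\qquad\mbox{for $|\theta|\le\theta_2$ and large $\sigma$.}
\]
\end{Lemma}

It suffices to prove boundedness. The decay then follows from~(\ref{basic}) and~(\ref{prop}), after a small decrease of $\theta_2$. We treat $\theta\ge0$; the argument for $\theta\le0$ is the same.

\emph{The case $a_1<\frac52a_0$.} Here $\pi/a_0-\pi/a_1<3\pi/(2a_1)$. We choose $\theta_1<\pi/a_1$ and $\theta_2\in(\pi/a_0,3\pi/a_1)$ with $\theta_2-\theta_1<3\pi/(2a_1)$. Both $[0,\theta_1]$ and $\{\theta_2\}$ are regular for $P$ on $\Omega$, so $v$ is bounded there. Lemma~\ref{growth} and the Phragm\'en--Lindel\"of principle give boundedness in $H^1(B_1)$ between the two lines.

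\emph{The case $d\le2$.} Now there may be no regular angle beyond $\pi/a_1$. We compare $v$ with the solutions of the equations truncated at height $\beta$, and we lower $\beta$ gradually. For $\beta\ge a_0$ put
\[
P_\beta=P_{0,\beta},\qquad v_\beta=P_\beta^{-1}\xi,\qquad b=0.34\beta,\qquad I_\beta=(\pi/b,\,3\pi/\beta).
\]
Below, $I$ denotes a compact interval with nonempty interior, $Q_n(I)=[n,n+1]+iI$, and $\sigma$ and $n$ are large. The constants may depend on $\beta$ and $I$.

Every $I\subset I_\beta$ is regular for $P_{b,\beta}$ on $\Omega$. Let $R_{b,\beta}=P_{b,\beta}^{-1}$. Then
\[
P_\beta=(1+W_bR_{b,\beta})P_{b,\beta},\qquad W_b=\rho(1+m)(e^{\alpha s}-e^{bs}){\bf 1}_{\{\alpha<b\}} .
\]
Put $k=e^{b\sigma/2}$, and let $H=k^2-\Delta$ with Dirichlet conditions. By~(\ref{agmon}), $H^{1/2}R_{b,\beta}H^{1/2}$ is uniformly bounded on $L^2$. Since $d\le2$, the Dirichlet eigenvalues satisfy $\Lambda_j\ge cj$. Hence the Hilbert--Schmidt norms satisfy
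\begin{equation}\label{hs}
\|R_{b,\beta}\|_{\rm HS}^2\le C\sum_j(k^2+\Lambda_j)^{-2}\le Ce^{-b\sigma},\qquad\|W_bR_{b,\beta}\|_{\rm HS}^2\le Ce^{b\sigma}.
\end{equation}
We introduce the regularized determinant $D_\beta=\dett(1+W_bR_{b,\beta})$. By~(\ref{det1}), $D_\beta$ and $D_\beta P_\beta^{-1}$ are holomorphic for $\theta\in I$, and
\begin{equation}\label{upper}
|D_\beta|+\|D_\beta P_\beta^{-1}\|_{L^2\to H^1}\le\exp\big(Ce^{0.34\beta\sigma}\big).
\end{equation}

We need a lower bound as well. It is obtained by induction on increasing heights. In the next two proofs we write
\[
\beta'=0.99\beta,\qquad b'=0.99b ,
\]
and we use the fact that $I_\beta\cap I_{\beta'}\ne\emptyset$.

\begin{Lemma}\label{lower}
For every $\beta\ge a_0$ and every $I\subset I_\beta$,
\[
\iint_{Q_n(I)}\big|\log|D_\beta|\big|\dd\sigma\dd\theta\le Ce^{0.35\beta n}.
\]
\end{Lemma}

\Proof If $b\le a_0$ then $W_b=0$ and $D_\beta=1$. So it is enough to pass from $\beta'$ to $\beta$. By~(\ref{upper}) and~(\ref{harnack}), it suffices to fix one interval $I\subset I_\beta\cap I_{\beta'}$ and to find in each $Q_n(I)$ a point where $\log|D_\beta|\ge-Ce^{0.35\beta n}$. By the induction hypothesis there is a point where $D_{\beta'}$ has this lower bound. We work at that point.

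First we raise the lower truncation from $b'$ to $b$. We have
\[
1+W_{b'}R_{b',\beta'}=(1+W_bR_{b,\beta'})\big(1+(W_{b'}-W_b)R_{b',\beta'}\big).
\]
As in~(\ref{hs}), the two perturbations on the right have squared Hilbert--Schmidt norm at most $Ce^{(2b-b')n}$, and $2b-b'<0.35\beta$. Formulas~(\ref{det1}) and~(\ref{det3}) give
\begin{equation}\label{inter}
|\dett(1+W_bR_{b,\beta'})|\ge\exp\big(-Ce^{0.35\beta n}\big).
\end{equation}

Next we raise the upper truncation. We have
\[
W_b(R_{b,\beta}-R_{b,\beta'})=W_bR_{b,\beta'}(P_{b,\beta'}-P_{b,\beta})R_{b,\beta}.
\]
The difference $P_{b,\beta'}-P_{b,\beta}$ is a potential of size $O(e^{\beta n})$, supported in $\{\alpha\ge\beta'\}$. Apply~(\ref{agmon}) to $P_{b,\beta'}$ with
\[
\Psi=ce^{0.49\beta\sigma}\min\{(\beta'-\alpha)_+,\,0.01\beta\}.
\]
This weight is admissible because its gradient is supported where $\alpha\ge0.98\beta$. It vanishes on $\{\alpha\ge\beta'\}$ and attains its maximum on the support of $W_b$. Together with~(\ref{hs}) this gives
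\[
\|W_b(R_{b,\beta}-R_{b,\beta'})\|_{\rm HS}\le\exp\big(-ce^{0.49\beta n}\big).
\]
By~(\ref{det2}), $D_\beta$ differs from the determinant in~(\ref{inter}) by at most $\exp(-ce^{0.49\beta n})$. The required lower bound follows.\qed

Chebyshev's inequality and~(\ref{upper}) now give
\begin{equation}\label{most}
|D_\beta|^{-1}+\|P_\beta^{-1}\|_{L^2\to H^1}\le\exp\big(Ce^{0.35\beta n}\big)
\end{equation}
on at least nine tenths of the area of $Q_n(I)$.

The second induction runs over decreasing heights. Let $\omega_0=\omega_1\cap B_1$.

\begin{Lemma}\label{descent}
For every $\beta\ge1.4\alpha_*$ and every $I\subset I_\beta$,
\[
\|D_\beta v_\beta\|_{H^1(\omega_0)}\le\exp\big(-ce^{0.49\beta\sigma}\big)\qquad\mbox{for }\theta\in I .
\]
\end{Lemma}

\Proof If $\beta\ge a_1$ then $v_\beta=v$, which vanishes on $\omega_0$. So it is enough to pass from $\beta$ to $\beta'\ge1.4\alpha_*$.

Take $I\subset I_\beta\cap I_{\beta'}$. Let $s\in Q_n(I)$ be a point where~(\ref{most}) holds for both $\beta$ and $\beta'$. The function $h=v_\beta-v_{\beta'}$ has $H^1$ norm at most $\exp(Ce^{0.35\beta n})$, and it solves $P_{\beta'}h=0$ in $\{\alpha<\beta'\}$. The interval $I$ is regular on the layer $\{0.98\beta<\alpha<0.99\beta\}$. By~(\ref{screen}), the $H^1$ norm of $h$ on $\{0.983\beta<\alpha<0.987\beta\}$ is at most $\exp(-ce^{0.49\beta n})$.

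Let $\eta$ be a smooth function of $\alpha$, equal to $1$ for $\alpha\le0.984\beta$ and to $0$ for $\alpha\ge0.986\beta$. Then $P_{\beta'}(\eta h)=[P_{\beta'},\eta]h$ has $L^2$ norm at most $\exp(-ce^{0.49\beta n})$. By~(\ref{most}), a bound of the same form holds for $\|\eta h\|_{H^1}$.

Now $\eta=1$ on $\omega_0$. The induction hypothesis and~(\ref{most}) give the same bound for $v_\beta$ on $\omega_0$. Hence
\[
\|D_{\beta'}v_{\beta'}\|_{H^1(\omega_0)}\le\exp\big(-ce^{0.49\beta n}\big)
\]
on four fifths of the area of $Q_n(I)$. By~(\ref{upper}) and~(\ref{prop}), this extends to every compact subinterval of $I_{\beta'}$.\qed

\emph{We can now complete the proof of Lemma~\ref{bounded}.} Take
\[
\beta=1.4\alpha_*,\qquad\theta_1=0.98\pi/\beta,\qquad\theta_2=2.98\pi/\beta\in I_\beta .
\]
Note that $0.49\beta=0.686\alpha_*$ and $0.35\beta=0.49\alpha_*$.

Consider first $|\theta|\le\theta_1$. Compact subintervals of $(-\pi/\beta,\pi/\beta)$ are regular for $P_\beta$ on $\Omega$, so $v_\beta$ is bounded there. We have $P_\beta(v_\beta-v)=(P-P_\beta)v$, which is supported in $\{\alpha\ge\beta\}$. For small $|\theta|$ we use~(\ref{basic}), and~(\ref{agmon}) with $\Psi=ce^{0.49\beta\sigma}\min\{(\beta-\alpha)_+,0.02\beta\}$. We obtain
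\[
\|v-v_\beta\|_{H^1(B_1)}\le\exp\big(-ce^{0.686\alpha_*\sigma}\big).
\]
By~(\ref{g67}) and~(\ref{prop}) this holds for all $|\theta|\le\theta_1$. So $v$ is bounded in $H^1(B_1)$ for these angles.

Next let $\theta$ vary in a neighbourhood $I\subset I_\beta$ of $\theta_2$, and put $h=D_\beta(v-v_\beta)$. This function solves $Ph=0$ in $B_1$. By~(\ref{g67}), (\ref{upper}) and Lemma~\ref{descent},
\[
\|h\|_{H^1(B_1)}\le\exp\big(Ce^{0.67\alpha_*\sigma}\big),\qquad
\|h\|_{H^1(\omega_0)}\le\exp\big(-ce^{0.686\alpha_*\sigma}\big).
\]
Let $\chi_1$ be a cutoff for $B_1$. Apply the local form of~(\ref{classical}) to $\chi_1h$, with $\tau=e^{0.68\alpha_*\sigma}$. The potential is absorbed, since $|V|\le Ce^{1.005\alpha_*\sigma}=o(\tau^{3/2})$. The support of $\nabla\chi_1$ lies in $\omega_0\cup\{\varphi\le-c_2\}$ for some $c_2>0$. On a ball $B_2$ where $\chi_1=1$ and $\varphi\ge-c_2/2$ we get
\[
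\|h\|_{H^1(B_2)}\le Ce^{C\tau}\|h\|_{H^1(\omega_0)}+Ce^{-c_2\tau/2}\|h\|_{H^1(B_1)}\le1 .
\]
With~(\ref{upper}), this gives
\[
\log\|v\|_{H^1(B_2)}\le Ce^{0.34\beta\sigma}-\log|D_\beta| .
\]
The left side is subharmonic. We average over small discs and use Lemma~\ref{lower}. This yields $\|v\|_{H^1(B_2)}\le\exp(Ce^{0.49\alpha_*\sigma})$ on the line $\theta=\theta_2$.

This line is regular for $P$ on $B_2$, because $2.1\pi<\theta_2\alpha<2.2\pi$ there. Moreover $\alpha/2\ge0.4975\alpha_*$ on $B_2$. So~(\ref{screen}) shows that $v$ is bounded in $H^1(B_3)$ on this line, for a smaller ball $B_3$.

Finally $\pi/(\theta_2-\theta_1)=0.7\alpha_*$ exceeds the exponent in~(\ref{g67}). The Phragm\'en--Lindel\"of principle gives boundedness in $H^1(B_3)$ for $\theta_1\le\theta\le\theta_2$.\qed

\begin{Remark}
{\rm The decimal constants are only a convenient choice. In dimension $d$ the logarithm of the determinant is of size $e^{db\sigma/2}$, where $b>\beta/3$, while a layer at height $\beta$ gains $e^{\beta\sigma/2}$. The second quantity can dominate the first only if $d<3$.}
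\end{Remark}

\subsection{The source vanishes}

The last step uses a Carleman estimate which is uniform in the potential. Its weight is a double exponential, because $|\nabla V|/|V|$ is of size $\log|V|$. We write $\|u\|_\Phi=\|e^\Phi u\|$.

\begin{Lemma}\label{carl}
Given $\epsilon,M>0$, there are $\kappa$, $\ell_0$ and $C$ such that the following holds for $\Phi=\exp(\ell e^{\kappa\psi})$ and all $\ell\ge\ell_0$.
\begin{enumerate}
\item Let $V\in C^1(\overline B)$ satisfy $|V|\ge3$, $|\Arg V|\le\pi-\epsilon$ and $|\nabla V|\le M|V|\log|V|$. Then every $u\in H^2_0(B)$ satisfies
\begin{equation}\label{c1}
\|u\|_\Phi+\|\nabla u\|_\Phi\le C\big(\ell+\inf|V|\big)^{-1/4}\|(V-\Delta)u\|_\Phi .
\end{equation}
\item Let $Z(z)\in H^2_0(B)$ be holomorphic near a disc $|z-z_0|\le\varrho$ contained in $\{|z|\ge3,\ |\Arg z|\le\pi-\epsilon\}$. Then
\begin{equation}\label{c2}
\varrho\|Z(z_0)\|_\Phi\le2\max_{|z-z_0|=\varrho}\|(z-\Delta)Z(z)\|_\Phi .
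\end{equation}
\end{enumerate}
\end{Lemma}

The proof is in Appendix~\ref{app:proofs}. With $\theta_2$ from Lemma~\ref{bounded}, choose $\vartheta$ and $\epsilon>0$ such that
\[
\pi<\vartheta-8\epsilon,\qquad\vartheta+8\epsilon<\min\{2\pi,\theta_2\alpha_*\}.
\]
Shrink the ball $B$ of that lemma so that $\Theta|\alpha-\alpha_*|\le\epsilon$ on it. Let $\chi$ be a cutoff for $B$ and put $u=\chi v$. By~(\ref{cut}),
\begin{equation}\label{equ}
(V-\Delta)u=\chi\xi+g,\qquad g=(J^{-1}-1)\chi\xi+J^{-1}\nabla J\cdot\nabla u+e .
\end{equation}
Let $\Phi_\delta$ be the value of $\Phi$ where $\psi=-\delta$, and put
\[
\mathcal M=\|\chi\xi\|_\Phi+e^{\Phi_\delta}.
\]
All the constants below are independent of $\ell$. Lemma~\ref{bounded} and~(S) give
\[
\|g\|_\Phi\le Ce^{-c\sigma}(\mathcal M+\|\nabla u\|_\Phi)\qquad\mbox{for }|\theta|\le\theta_2 .
\]

Suppose that $\alpha_*\theta$ is within $4\epsilon$ of $\vartheta$ or of $\vartheta-2\pi$, and that $\sigma$ is large. Then $V(\cdot,s)$ satisfies the hypotheses of~(\ref{c1}). Absorbing the gradient term we find
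\begin{equation}\label{bands}
\|u\|_\Phi+\|\nabla u\|_\Phi+\|g\|_\Phi\le Ce^{-c\sigma}\mathcal M .
\end{equation}
For $s$ in any fixed compact subset of $\Sigma$, we use~(\ref{c1}) with the constant potential $3$ and absorb the bounded coefficients. This gives
\begin{equation}\label{compact}
\|u\|_\Phi\le o(1)\mathcal M\qquad\mbox{as }\ell\to\infty .
\end{equation}

\emph{We now take the potential itself as the frequency variable.} We have
\[
\log V=\alpha s+\log\rho+O(e^{-\gamma\sigma}),
\]
with a remainder which is holomorphic with values in $C^2$. Let $\re\zeta$ be large and $\vartheta-2\pi-\epsilon\le\im\zeta\le\vartheta+\epsilon$. By the contraction principle and the implicit function theorem, the equation $\log V(x,s)=\zeta$ has a solution
\[
s=S(x,\zeta)=\frac{\zeta-\log\rho(x)}{\alpha(x)}+o(1).
\]
It is holomorphic in $\zeta$ and of class $C^2$ in $x$. It satisfies
\[
|\nabla S|+|\Delta S|\le C|\zeta|,\qquad|\alpha_*\im S-\im\zeta|\le2\epsilon .
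\]
Define
\[
U(x,\zeta)=u\big(x,S(x,\zeta)\big)=\frac1{2\pi i}\oint\frac{u(x,s)}{s-S(x,\zeta)}\dd s .
\]
The contour is the smallest rectangle with sides parallel to the axes which contains $S(\overline B,\zeta)$, enlarged by $\epsilon/\alpha_*$ on each side. Its length is $O(|\zeta|)$, and $\sigma\ge c\re\zeta$ on it. The formula shows that $U$ is holomorphic with values in $H^2_0(B)$. The chain rule and~(\ref{equ}) give
\begin{equation}\label{eqU}
(e^\zeta-\Delta)U=\chi\xi+\mathcal H,
\end{equation}
where
\[
\mathcal H=\big[g-2\nabla S\cdot\nabla\partial_su-(\nabla S\cdot\nabla S)\partial_s^2u-\Delta S\,\partial_su\big]_{s=S}.
\]
Each term of $\mathcal H$ is represented by a Cauchy integral on the same contour. By~(\ref{bands}),
\begin{equation}\label{Hsmall}
\|\mathcal H(\zeta)\|_\Phi\le Ce^{-c\re\zeta}\mathcal M
\end{equation}
when $\im\zeta$ is within $\epsilon$ of $\vartheta$ or of $\vartheta-2\pi$.

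In the unweighted norm, Lemma~\ref{bounded} gives $\|U\|+\|\mathcal H\|\to0$ as $\re\zeta\to\infty$, uniformly over the whole range of $\im\zeta$. So $e^\zeta U\to\chi\xi$ in $H^{-2}(B)$, by~(\ref{eqU}).

For $z=e^\zeta$ with $|\im\zeta-\vartheta|\le\epsilon$, put
\[
Z(z)=U(\zeta)-U(\zeta-2\pi i).
\]
The source cancels in this difference:
\[
(z-\Delta)Z=\mathcal H(\zeta)-\mathcal H(\zeta-2\pi i).
\]
Apply~(\ref{c2}) with $z_0=e^{r+i\vartheta}$ and $\varrho=\epsilon|z_0|/2$. By~(\ref{Hsmall}),
\begin{equation}\label{jump}
e^r\|Z(e^{r+i\vartheta})\|_\Phi\le Ce^{-cr}\mathcal M .
\end{equation}
We apply Cauchy's theorem to $e^\zeta U$ on $[r_0,r]+i[\vartheta-2\pi,\vartheta]$ and let $r\to\infty$. The result is
\[
2\pi i\,\chi\xi=i\int_{\vartheta-2\pi}^\vartheta e^{r_0+iy}U(r_0+iy)\dd y+\int_{r_0}^\infty e^{r+i\vartheta}Z(e^{r+i\vartheta})\dd r .
\]
By~(\ref{jump}) we can fix $r_0$ so that the last integral has weighted norm at most $\mathcal M/4$ for all $\ell\ge\ell_0$. By~(\ref{compact}), the first integral has the same bound when $\ell$ is large. Hence $\|\chi\xi\|_\Phi\le\mathcal M/2$, that is,
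\[
\|e^{\Phi-\Phi_\delta}\chi\xi\|\le1 .
\]
On $\{\psi>-\delta\}$ we have $\Phi-\Phi_\delta\to+\infty$ as $\ell\to\infty$. Therefore $\xi=0$ near $x_0$. This completes the proof of Theorem~\ref{ucp}.\qed

\appendix
\section{Appendices}

\subsection{Classical facts}\label{app:facts}

\paragraph{Carleman estimates.} The inequality
\begin{equation}\label{classical}
\tau^{3/2}\|e^{\tau\varphi}u\|+\tau^{1/2}\|e^{\tau\varphi}\nabla u\|\le C\|e^{\tau\varphi}\Delta u\|,\qquad\tau\ge\tau_0,
\end{equation}
holds in the following two forms.
\begin{itemize}
\item \emph{Global form}~\cite{FI}. Given $\omega$, there is a bounded real $\varphi$ such that~(\ref{classical}) holds for all $u\in H^2\cap H^1_0(\Omega)$ which vanish on $\omega$.
\item \emph{Local form}~\cite[Ch.~VIII]{H}. Let $\psi$ be smooth, with $\nabla\psi\ne0$ on $\overline B$. For large fixed $\kappa$ and $\varphi=e^{\kappa\psi}-1$, inequality~(\ref{classical}) holds on $H^2_0(B)$.
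\end{itemize}
The local form implies unique continuation from open sets for the Laplacian with bounded complex lower order terms.

\paragraph{Subharmonic functions.} Let $Q,Q'$ be compact subsets of a connected open set in $\mathbb C$. Every subharmonic function $h\le0$ on that set satisfies the weak Harnack inequality
\begin{equation}\label{harnack}
\iint_Q|h|\le C\inf_{Q'}|h| ,
\end{equation}
where $C$ depends only on the three sets, up to translation. Let $f$ be holomorphic with values in a Banach space. Suppose that $\|f\|\le e^{M}$ on the open set, and that $\|f\|\le e^{-M'}$ on a subset of $Q$ whose area is bounded below, where $M,M'\ge0$. Applying~(\ref{harnack}) to $\log\|f\|-M$ gives
\begin{equation}\label{prop}
\|f\|\le e^{M-cM'}\qquad\mbox{on }Q' .
\end{equation}

The Phragm\'en--Lindel\"of principle is used in the following form. Let $f$ be holomorphic on a closed horizontal strip or right half strip of width $l$, and bounded on its boundary. If $\|f\|\le C\exp(Ce^{a|\sigma|})$ with $al<\pi$, then $f$ is bounded.

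\paragraph{Determinants.} Let $A,A'$ be Hilbert--Schmidt operators of norm at most $M\ge1$. The regularized determinant $\dett(1+A)$ is holomorphic in $A$ and vanishes exactly when $1+A$ is not invertible. Moreover (see~\cite[Ch.~XI]{DS}, \cite[Ch.~9]{S})
\begin{gather}
|\dett(1+A)|+\|\dett(1+A)\,(1+A)^{-1}\|\le e^{CM^2},\label{det1}\\
|\dett(1+A)-\dett(1+A')|\le\|A-A'\|_{\rm HS}\,e^{CM^2},\label{det2}\\
\dett\big((1+A)(1+A')\big)=\dett(1+A)\,\dett(1+A')\,e^{-{\rm tr}\,AA'}.\label{det3}
\end{gather}

\subsection{Proofs of Lemmas~\ref{energy} and~\ref{carl}}\label{app:proofs}

\paragraph{Lemma~\ref{energy}.} Put $\varsigma=\exp\big(-i(\theta\alpha_{b,\beta}-2\pi j)/2\big)$. This function is Lipschitz, uniformly in $s$. For large $\sigma$ we have $\re(\varsigma J)\ge c$ on $E$, and the real part of $\varsigma$ times the potential is at least $cp^2$ there. Multiply the equation by $\varsigma e^{2\Psi}\bar u$, integrate, and take real parts. The derivatives of $\varsigma e^{2\Psi}$ contribute at most
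\[
C\int e^{2\Psi}(1+|\nabla\Psi|)\,|u|\,\big(|\nabla u|+|f_1|\big).
\]
If $(1+|\nabla\Psi|)/p$ is small, Young's inequality gives~(\ref{agmon}). Invertibility follows because the operator is Fredholm of index zero.

For~(\ref{screen}), put $\chi=\min\{1,\eta_+/\epsilon\}$. Then
\[
P_{b,\beta}(\chi u)=\chi P_{b,\beta}u-J\nabla\chi\cdot\nabla u-\dv(Ju\nabla\chi).
\]
Apply~(\ref{agmon}) with $\Psi=-ce^{a\sigma/2}(2\epsilon-\eta)_+$. This weight is nonpositive. It vanishes for $\eta\ge2\epsilon$, and it is at most $-c\epsilon e^{a\sigma/2}$ where $\nabla\chi\ne0$.\qed

\paragraph{Lemma~\ref{carl}.} Here $c$ and $C$ are independent of $\kappa\ge1$, $\ell$ and $V$. The symbol $o(1)$ refers to $\ell\to\infty$ with $\kappa$ fixed, uniformly in $V$.

Put $h=\ell e^{\kappa\psi}$ and $\tau=\kappa h\Phi$. Then
\[
\nabla\Phi=\tau\nabla\psi,\qquad\Phi''=\kappa(1+h)\tau\,\nabla\psi\otimes\nabla\psi+\tau\psi'' .
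\]
For large $\ell$ we have $h\le\log\tau\le2h$ and $|\Delta\Phi|+|\nabla\Delta\Phi|\le\tau^2$. Let $y=e^\Phi u$, and define
\[
\mathcal Sy=-\Delta y+(\re V-|\nabla\Phi|^2)y,\qquad
\mathcal Ay=2\nabla\Phi\cdot\nabla y+(\Delta\Phi+i\im V)y .
\]
Put $\mathcal L^\pm=\mathcal S\pm\mathcal A$, so that $\mathcal L^+y=e^\Phi(V-\Delta)u$. Finally let
\[
p=(\tau^2+|V|)^{1/2},\qquad\varpi=p\log p,\qquad\mathcal I=\int\varpi\big(|\nabla y|^2+p^2|y|^2\big).
\]

Multiply $\mathcal L^+y$ by $\varpi e^{-i\Arg V/2}\bar y$, integrate, and take real parts. The gradient of $\varpi e^{-i\Arg V/2}$ is at most $C\kappa\varpi\log p=o(1)\varpi p$. Therefore
\[
c\int\varpi\big(|\nabla y|^2+|V||y|^2\big)\le\|\mathcal L^+y\|\,\|\varpi y\|+C\int\varpi\big(\tau|y||\nabla y|+\tau^2|y|^2\big)+o(1)\mathcal I .
\]
Since $\|\varpi y\|^2=o(1)\mathcal I$, we get $\mathcal I\le C\int\varpi\tau^2|y|^2+o(1)\|\mathcal L^+y\|^2$. The part of the last integral where $p^2\ge2C\tau^2$ is absorbed by $\mathcal I$. On the rest, $\varpi\le Ch\tau$. Hence
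\begin{equation}\label{ell}
\mathcal I\le C\int h\tau^3|y|^2+o(1)\|\mathcal L^+y\|^2 .
\end{equation}

Integration by parts gives
\begin{align*}
\re(\mathcal Sy,\mathcal Ay)={}&2\int\Phi''(\nabla y,\nabla\bar y)+\int\big(2\Phi''(\nabla\Phi,\nabla\Phi)-\nabla\Phi\cdot\nabla\re V\big)|y|^2\\
&+\re\int\bar y\,\nabla\Delta\Phi\cdot\nabla y+\im\int\bar y\,\nabla\im V\cdot\nabla y .
\end{align*}
The first term of $\Phi''$ is nonnegative, $\nabla\psi\ne0$, and $|\nabla V|\le Cp\varpi$. It follows that
\[
\re(\mathcal Sy,\mathcal Ay)\ge c\kappa\int h\tau^3|y|^2-C\mathcal I .
\]
We fix $\kappa$ large and use~(\ref{ell}). Since $\|\mathcal L^+y\|^2-\|\mathcal L^-y\|^2=4\re(\mathcal Sy,\mathcal Ay)$, we obtain for large $\ell$
\begin{equation}\label{hypo}
\mathcal I+\|\mathcal L^-y\|^2\le2\|\mathcal L^+y\|^2 .
\end{equation}
Inequality~(\ref{c1}) follows, because $e^\Phi\nabla u=\nabla y-y\nabla\Phi$ and $p^2\ge\ell+\inf|V|$.

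For the constant potential $V=z$ we have $\mathcal L^-_z=\mathcal L^-_{z_0}+\overline{z-z_0}$. On the circle $|z-z_0|=\varrho$, the last term equals $\varrho^2/(z-z_0)$. So Cauchy's formula gives
\[
\varrho^2e^\Phi Z(z_0)=\frac1{2\pi i}\oint_{|z-z_0|=\varrho}\mathcal L^-_z\big(e^\Phi Z(z)\big)\dd z .
\]
Estimating the integrand by~(\ref{hypo}) proves~(\ref{c2}).\qed

\end{document}
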